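\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\argmin}{\mathop{\arg\min}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathscr{F}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Inverse Cubic Rate of Accelerated Mirror Descent\\ Is Optimal for Worst-case Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan and Zhang proved that accelerated mirror descent reduces the squared gradient norm at an inverse cubic rate, for any norm and any strongly convex mirror map. They also gave an analogous rate for every order $p\ge2$. We show that no method with a local oracle improves these rates under the same hypotheses, even by a logarithmic factor. The lower bounds hold in the maximum norm for deterministic methods and in a mixed norm for randomized methods, in dimension polynomial in the number of steps. On the sequence space $c_0$, a summability criterion determines which decreasing sequences of gradient norms can be forced on every deterministic method. Finally, we consider deterministic methods that rely on the descent inequality of higher-order mirror descent, and compute the exact best guarantees valid for all norms and mirror maps. It follows that the parameter range of Yuan and Zhang cannot be enlarged at any order.
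\end{abstract}

\noindent\textbf{Keywords:} Mirror descent $\cdot$ Lyapunov functions $\cdot$ Gradient minimization $\cdot$ Lower bounds

\section{Introduction}
Large problems in machine learning are usually solved by methods that see only a few derivatives of the objective, and these methods are usually stopped once the gradient is small. In high dimension, the cost of reaching this point depends heavily on the norm in which smoothness and gradients are measured.

We study the problem
\[
\min_{x\in Q}f(x),
\]
where $f$ is convex and $Q$ is a closed convex subset of a normed space $E$. Mirror descent \cite{ny83} adapts to the norm through a function $\varphi$ that is strongly convex with respect to it. We scale $\varphi$ to have modulus $1$ and write $D$ for a bound on the Bregman divergence $D_\varphi(x^*,x_0)$. Nesterov's accelerated mirror descent \cite{nesterov05} combines mirror steps with the gradient step
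\begin{equation}\label{eq:step}
x^+\in\argmin_{y\in Q}\left\{s\inner{\nabla f(x),y-x}+\frac12\norm{y-x}^2\right\}.
\end{equation}
When $Q=E$, this step has length $s\norm{\nabla f(x)}_*$.

Using high-resolution ODEs, Shi et al.\ \cite{shi22} found an inverse cubic rate for the squared gradient norm of Nesterov's method in Euclidean space; see also \cite{chen22}. Yuan and Zhang \cite[Corollary 5]{yz23} extended it to arbitrary norms. If $\nabla f$ is $L$-Lipschitz and $0<s<1/L$, then
\begin{equation}\label{eq:cubic}
\min_{i\le k}\norm{x_i^+-x_i}^2=o\left(\frac1{k^3}\right).
\end{equation}
They also analyzed the higher-order mirror descent of Wibisono et al.\ \cite{wwj16}. There $\varphi$ is strongly convex of order $p\ge2$, and the gradient step is replaced by any point $y_k$ satisfying the descent inequality
\begin{equation}\label{eq:key}
\inner{\nabla f(y_k),x_k-y_k}\ge\mu\norm{\nabla f(y_k)}_*^{p'},\qquad p'=\frac p{p-1}.
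\end{equation}
The method has a parameter $\kappa$, and \cite[Theorem 6]{yz23} enlarges its admissible range from $\kappa\le p^{-p}$ to
\[
\kappa\le\kappa_p:=\frac1{p(p-1)^{p-1}}.
\]
With $k^{(p)}=k(k+1)\cdots(k+p-1)$, the conclusions are
\begin{equation}\label{eq:higher}
f(y_k)-f(x^*)\le\frac D{\kappa\mu^{p-1}k^{(p)}},\qquad
\min_{i\le k}\norm{\nabla f(y_i)}_*^{p'}=o\left(\frac1{k^{p+1}}\right),
\end{equation}
where the second requires $\kappa<\kappa_p$.

One might expect a better method to beat these gradient rates. In Euclidean space the optimal rate for the squared gradient norm is $1/k^4$, obtained by following Nesterov's method with the method of \cite{kf21}. The quartic rate extends to $\ell_q$ for $1<q\le2$ \cite{dg24,kim23}. The case $2<q<\infty$, with the distance to a solution also measured in $\ell_q$, was settled recently in \cite{pelleriti26,yang26}. These methods use convexity properties of the norm itself, whereas \eqref{eq:cubic} and \eqref{eq:higher} assume only the strong convexity of $\varphi$. We prove that this weaker assumption permits no improvement.

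The closest earlier lower bounds smooth a maximum of linear functions. Guzm\'an and Nemirovski \cite{gn15} developed this approach for function values. It was carried over to gradients in \cite{dg24,yang26}, and to higher orders and randomized methods in \cite{dg20,garg21,cgm24}. In the maximum norm these constructions lose logarithmic factors. For instance, taking dimension $N$ and $q$ of order $\log N$ in \cite[Proposition 2.2]{yang26} gives the bound $\Omega(L^2D/(N^3\log^2N))$ for $N$ deterministic queries and $p=2$. We keep the resisting oracle of \cite{ny83,gn15}, but replace the smoothing by a nested, one-sided soft maximum. This loses no logarithm, and it allows a different scale at every step, so that a single function is hard at all times.

Exact lower bounds are known in Euclidean space. In particular, Jang et al.\ \cite{jang23} proved that an accelerated proximal point method is exactly optimal for function values; see \cite{btb23} for the analysis of that method with relative errors. Thus the function value statements of section~\ref{sec:4} are known in substance for $p=2$, and their contribution is the case $p>2$.

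\subsection{Overview of contributions}
\begin{itemize}
\item In section~\ref{sec:2}, we restate the Lyapunov inequality of \cite{yz23} with free weights. It supplies the upper bounds that we match.
\item In section~\ref{sec:3}, we consider convex functions whose derivative of order $p-1$ is $L$-Lipschitz. Every method with a local oracle has an instance on which
\[
\min_{k\le N}\norm{\nabla f(x_k)}_*^{p'}\ge c_p\frac{L^{p'}D}{N^{p+1}}.
\]
For deterministic methods the space is $\R^N$ with the maximum norm. For randomized methods the bound holds with high probability in a mixed norm, with no restriction on the queries. On $c_0$, a positive nonincreasing sequence $\gamma_k$ can be forced, up to a constant, as a lower bound on the gradient norms of every deterministic method if and only if $\sum_kk^p\gamma_k^{p'}<\infty$. For $p=2$ we also treat a constrained problem and the $\ell_q$ norms.
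\item In section~\ref{sec:4}, we assume only \eqref{eq:key}. For every $N$ and $p$, the Lyapunov inequality gives exactly the best guarantees that deterministic methods can achieve over all Banach spaces and mirror maps. Consequently $\kappa_p$ cannot be increased. The leading constant in the bound on $\min_k\norm{\nabla f(y_k)}_*^{p'}$ obtained from the weights of \cite{yz23} can be improved by the factor $p$, and by no more.
\end{itemize}

\subsection{Notations}
Let $p\ge2$ be an integer. The symbols $c_p,\bar c_p$ denote positive constants that depend only on $p$ and may change between statements. We write $u_+=\max\{u,0\}$, $|\cdot|$ for the Euclidean norm, and $x(i)$ for the coordinates of $x$. Except in Theorem~\ref{thm:box}, $Q=E$.

A \emph{geometry} is a Banach space $E$ together with a closed convex function $\varphi:E\to[0,+\infty]$ such that $\varphi(0)=0$ and
\begin{equation}\label{eq:uc}
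\varphi(y)-\varphi(x)-\inner{\zeta,y-x}\ge\frac1p\norm{y-x}^p\qquad\text{whenever }\zeta\in\partial\varphi(x).
\end{equation}
We also require that $\varphi+\inner{\zeta,\cdot}$ attain its minimum for each $\zeta\in E^*$, which is automatic if $E$ is reflexive. The starting point is $x_0=0$, so that $D_\varphi(x^*,x_0)=\varphi(x^*)$.

The function $\frac{2^{p-2}}p|x|^p$ satisfies \eqref{eq:uc} on any Euclidean space \cite[Lemma 4.2.3]{nesterov18}. Hence
\[
\norm x=\max_i|x(i)|,\qquad\varphi(x)=\frac{2^{p-2}}p\sum_i|x(i)|^p
\]
define a geometry $E_N$ on $\R^N$, and a geometry $E_\infty$ on the space $c_0$ of sequences tending to zero. The dual norm is $\norm\cdot_1$. For $p=2$, $\varphi$ is the usual Euclidean mirror map.

The class $\F^{p-1}_L$ consists of the convex functions whose derivative of order $p-1$ is $L$-Lipschitz in the operator norm induced by $\norm\cdot$. The subclass $\F_L^{p-1}(D)$ consists of those with a minimizer $x^*$ satisfying $\varphi(x^*)\le D$.

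Two functions have the same \emph{germ} at $x$ if they agree on a neighborhood of $x$. A \emph{local method} chooses each query $x_k\in E$, $k\ge1$, as a function of the germs of $f$ at $x_1,\dots,x_{k-1}$. It therefore has access to all existing derivatives. It may know the geometry, $L$, $D$ and the number of steps, and its output counts as a query. A randomized method depends in addition, measurably, on a random seed. We let $G_k$ be the smallest value of $\norm{\nabla f}_*$ at the first $k$ queries.

\section{Accelerated Mirror Descent}\label{sec:2}
Fix weights $\alpha_k\ge0$ and let $A_k=\alpha_1+\dots+\alpha_k$. Starting from $y_0=z_0=0$, consider
\begin{equation}\label{eq:amd}
\begin{split}
x_k&=\frac{A_{k-1}y_{k-1}+\alpha_kz_{k-1}}{A_k},\qquad y_k\text{ satisfies \eqref{eq:key}},\\
z_k&=\argmin_z\Big\{\varphi(z)+\sum_{i=1}^k\alpha_i\inner{\nabla f(y_i),z}\Big\},
\end{split}
\end{equation}
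with $x_k=0$ if $A_k=0$. Define
\[
b_k=\mu A_k-\frac{\alpha_k^{p'}}{p'}.
\]
The next theorem is the argument of \cite{yz23}, written for general weights.

\begin{theorem}\label{thm:lyap}
In any geometry, let $f$ be convex and differentiable with a minimizer $x^*$. Then \eqref{eq:amd} satisfies
\begin{equation}\label{eq:lyap}
A_N[f(y_N)-f(x^*)]+\sum_{k=1}^Nb_k\norm{\nabla f(y_k)}_*^{p'}\le\varphi(x^*).
\end{equation}
\end{theorem}
\begin{proof}
Assume $\varphi(x^*)<\infty$. Let $g_k=\nabla f(y_k)$ and $\zeta_k=-\sum_{i\le k}\alpha_ig_i\in\partial\varphi(z_k)$, and put
\[
\E(k)=A_k[f(y_k)-f(x^*)]+\big[\varphi(x^*)-\varphi(z_k)-\inner{\zeta_k,x^*-z_k}\big].
\]
By convexity, the first term increases from $k-1$ to $k$ by at most
\[
A_{k-1}\inner{g_k,y_k-y_{k-1}}+\alpha_k\inner{g_k,y_k-x^*}.
\]
By \eqref{eq:uc} and Young's inequality, the second increases by at most
\[
\alpha_k\inner{g_k,x^*-z_k}-\frac1p\norm{z_k-z_{k-1}}^p\le\alpha_k\inner{g_k,x^*-z_{k-1}}+\frac{\alpha_k^{p'}}{p'}\norm{g_k}_*^{p'}.
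\]
The linear terms add up to $A_k\inner{g_k,y_k-x_k}$, so $\E(k)-\E(k-1)\le-b_k\norm{g_k}_*^{p'}$. Summing over $k$ gives the claim.
\end{proof}

The method of \cite{wwj16,yz23} is the case
\begin{equation}\label{eq:weights}
A_k=\kappa\mu^{p-1}k^{(p)},\qquad\alpha_k=p\kappa\mu^{p-1}k^{(p-1)}.
\end{equation}
In the notation of \cite{yz23}, $\mu=Ms^{1/(p-1)}$ and $\kappa=C/(\sigma M^{p-1})$. Since $(k^{(p-1)})^{p'}\le k^{(p)}$, these weights give
\begin{equation}\label{eq:bk}
\frac{b_k}{\mu^pk^{(p)}}\ge\kappa\left[1-(\kappa/\kappa_p)^{1/(p-1)}\right],
\end{equation}
with equality in the limit $k\to\infty$. The right side is largest at $\kappa=p^{-p}$, where it equals $p^{-p-1}$.

As in \cite{wwj16}, a regularized Taylor step provides the point $y_k$. Appendix~\ref{app:taylor} verifies this for an arbitrary norm.

\begin{lemma}\label{lem:taylor}
Let $f\in\F_L^{p-1}$. From the derivatives of $f$ at $x_k$ one can select a point $y_k$ that satisfies \eqref{eq:key} with $\mu=5^{-p'}L^{-1/(p-1)}$.
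\end{lemma}

\begin{corollary}\label{cor:upper}
In any geometry there is a deterministic local method such that, for all $f\in\F_L^{p-1}(D)$ and $N\ge2$,
\[
\sum_{k=2}^\infty k^pG_k^{p'}\le\bar c_pL^{p'}D,\qquad G_N^{p'}\le\bar c_p\frac{L^{p'}D}{N^{p+1}}.
\]
\end{corollary}
\begin{proof}
Use \eqref{eq:weights} with $\kappa=p^{-p}$ and query $x_1,y_1,x_2,y_2,\dots$ in this order. By \eqref{eq:lyap} and \eqref{eq:bk},
\[
\sum_jj^p\norm{\nabla f(y_j)}_*^{p'}\le p^{p+1}\mu^{-p}D.
\]
The first bound follows from $G_{2j+1}\le G_{2j}\le\norm{\nabla f(y_j)}_*$. The second follows because $G_k$ is nonincreasing.
\end{proof}

\section{Lower Bounds for the Gradient Norm}\label{sec:3}
\subsection{The deterministic cases}
Our main theorem is a converse to the summability bound of Corollary~\ref{cor:upper}.

\begin{theorem}\label{thm:main}
There is a constant $c_p>0$ with the following property. Let $1\le N\le\infty$, and let $(\gamma_k)_{k=1}^N$ be a positive nonincreasing sequence with
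\[
\sum_{k=1}^Nk^p\gamma_k^{p'}\le c_pL^{p'}D.
\]
For every deterministic local method on $E_N$ there is $f\in\F_L^{p-1}(D)$ such that
\[
\norm{\nabla f(x_k)}_1\ge\gamma_k\qquad\text{for all integers }1\le k\le N.
\]
\end{theorem}

The proof is given in Appendices~\ref{app:chain} and \ref{app:main}. The hard function is a maximum of signed coordinates, smoothed two arguments at a time. Each smoothed maximum equals its first argument when that argument is the larger one, and this hides the coordinates that the method has not yet found. On the other side it has an exponential tail, so its curvature is bounded by a multiple of the weight of its first argument. The resulting weights of all coordinates sum to one, and so curvature does not accumulate along the chain.

Constant sequences give the minimax rates for a fixed number of steps.

\begin{corollary}\label{cor:minimax}
Let the infima below range over deterministic local methods and the suprema over $\F_L^{p-1}(D)$.
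\begin{enumerate}
\item On $E_N$, we have $\inf\sup G_N^{p'}=\Theta(L^{p'}D/N^{p+1})$, with constants depending only on $p$.
\item Let $p=2$ and $2\le q<\infty$. On $\R^N$ with the norm $\norm\cdot_q$ and $\varphi(x)=\frac12|x|^2$, we have $\inf\sup G_N^2=\Theta(L^2D/N^{3+2/q})$, with constants depending only on $q$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first statement, use Corollary~\ref{cor:upper} and Theorem~\ref{thm:main} with $\gamma_k^{p'}=c_pL^{p'}D/N^{p+1}$.

For the second, let $q'=q/(q-1)$. A function that is $L$-smooth for the maximum norm is also $L$-smooth for $\norm\cdot_q$, and $\norm g_{q'}\ge N^{-1/q}\norm g_1$ on $\R^N$. This gives the lower bound. For the upper bound, half of the queries reach a function gap $\Delta=O(LD/N^2)$ by Theorem~\ref{thm:lyap}. From a point with gap at most $\Delta$, the method of \cite[Section 4]{pelleriti26} reaches $\norm{\nabla f}_{q'}^2=O(L\Delta/n^{1+2/q})$ in $n$ steps. We spend the remaining queries on it.
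\end{proof}

Thus the optimal exponent decreases continuously from $4$ to $3$ as the norm moves from $\ell_2$ to $\ell_\infty$. With $N=\infty$, Theorem~\ref{thm:main} also describes what can happen on one fixed function.

\begin{corollary}\label{cor:iff}
Fix $L,D>0$. For a positive nonincreasing sequence $(\gamma_k)_{k\ge1}$, the following are equivalent.
\begin{enumerate}
\item $\sum_kk^p\gamma_k^{p'}<\infty$.
\item For every deterministic local method on $E_\infty$, there are $f\in\F_L^{p-1}(D)$ and $c>0$ with $G_k\ge c\gamma_k$ for all $k$.
\end{enumerate}
In particular, for any positive sequence $\epsilon_k\to0$, every such method has an instance $f\in\F_L^{p-1}(D)$ with
\[
\limsup_{k\to\infty}\frac{k^{p+1}G_k^{p'}}{\epsilon_k}=\infty.
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}, applied to a small multiple of $(\gamma_k)$, gives one implication. Corollary~\ref{cor:upper} gives the other. For the last claim, choose $0=k_0<k_1<\cdots$ with $\epsilon_{k_j}\le4^{-j}$ for $j\ge1$, and set $\gamma_k^{p'}=2^{-j}k_j^{-p-1}$ for $k_{j-1}<k\le k_j$. The series is at most $\sum_j2^{-j}$, while $k_j^{p+1}\gamma_{k_j}^{p'}/\epsilon_{k_j}\ge2^j$.
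\end{proof}

On $E_\infty$, therefore, the little-$o$ rate cannot be replaced by any prescribed faster rate. A statement of this kind for the function values of one particular accelerated method appears in \cite{remainder26}.

\subsection{The constrained cases}
The bounds in \cite{nesterov05} concern a bounded set $Q$ and can be stated through $\max_Q\varphi$. The exponent in \eqref{eq:cubic} remains optimal in that form.

\begin{theorem}\label{thm:box}
Let $p=2$, $Q=[-R,R]^N\subset E_N$ and $D=\max_Q\varphi$. For every deterministic local method with queries in $Q$ there is $f\in\F_L^1$ such that, for all $0<s\le1/L$ and every choice of the step \eqref{eq:step},
\[
\min_{k\le N}\norm{x_k^+-x_k}^2\ge c\,\frac{s^2L^2D}{N^3}.
\]
Here $c>0$ is an absolute constant.
\end{theorem}
The proof is given in Appendix~\ref{app:box}.

\subsection{The randomized cases}
A very long random query could uncover many hidden coordinates at once. To prevent this, we hide each direction in a Euclidean block and add a barrier against long queries, following the radial cap used in \cite{dg20}. For $x=(x^{(1)},\dots,x^{(N)})\in(\R^n)^N$, let
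\begin{equation}\label{eq:mixed}
\norm x=\max_j|x^{(j)}|,\qquad\varphi(x)=\frac{2^{p-2}}p\sum_j|x^{(j)}|^p.
\end{equation}

\begin{theorem}\label{thm:random}
Let $0<\eta<1$ and $n\ge2(180N)^2\log(2N^2/\eta)$. For every randomized local method in the geometry \eqref{eq:mixed} there is $f\in\F_L^{p-1}(D)$ such that, with probability at least $1-\eta$,
\[
G_N^{p'}\ge c_p\frac{L^{p'}D}{N^{p+1}}.
\]
\end{theorem}
The proof is given in Appendix~\ref{app:random}.

\section{Exact Constants for Higher-order Mirror Descent}\label{sec:4}
The bounds \eqref{eq:higher} require only that $f$ be convex and continuously differentiable, and that \eqref{eq:key} hold. We now work under these hypotheses. A \emph{descent method} is a deterministic procedure with $N$ rounds. In round $k$ it chooses $x_k$ and receives a point $y_k$ satisfying \eqref{eq:key}, together with the germs of $f$ at $x_k$ and $y_k$. After the last round it outputs any point $\hat x$. A guarantee must hold for every admissible choice of the answers $y_k$.

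On $\ell_p$, one admissible answer is the exact proximal point
\begin{equation}\label{eq:prox}
y_k=\argmin_y\left\{f(y)+\frac1{p\mu^{p-1}}\norm{y-x_k}_p^p\right\}.
\end{equation}
Indeed, with $g=\nabla f(y_k)$, its optimality condition is $x_k(i)-y_k(i)=\mu\operatorname{sign}(g(i))|g(i)|^{1/(p-1)}$. This gives equality in \eqref{eq:key}.

For $\Delta\ge0$ and $\gamma_1,\dots,\gamma_N>0$, put $T_k=\Delta+\mu\sum_{j=k}^N\gamma_j^{p'}$. Substitute these values for the gap and the gradient norms in \eqref{eq:lyap}, and maximize over the weights:
\begin{equation}\label{eq:support}
V(\Delta,\gamma):=\sup_{\alpha\ge0}\Big\{A_N\Delta+\sum_kb_k\gamma_k^{p'}\Big\}
=\sum_k\sup_{\alpha_k\ge0}\Big\{\alpha_kT_k-\frac{(\alpha_k\gamma_k)^{p'}}{p'}\Big\}
=\frac1p\sum_k\Big(\frac{T_k}{\gamma_k}\Big)^p.
\end{equation}
Any divergence larger than $V(\Delta,\gamma)$ is enough to force these values on every method.

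\begin{theorem}\label{thm:exact}
Let $\Delta,\gamma_1,\dots,\gamma_N>0$ and $D>V(\Delta,\gamma)$. There is a geometry on the sequence space $\ell_p$ with the following property. For every descent method there are a convex $C^\infty$ function $f$, a minimizer $x^*$ with $\varphi(x^*)\le D$, and admissible answers such that
\[
f(\hat x)-f(x^*)\ge\Delta,\qquad\norm{\nabla f(y_k)}_*=\gamma_k\quad(1\le k\le N).
\]
The first inequality can also be forced when all answers are given by \eqref{eq:prox}. For the scheme \eqref{eq:amd} with $\hat x=y_N$, the instances can be taken in $\R^{N+1}$.
\end{theorem}

The proof is given in Appendix~\ref{app:exact}. For $p>2$, the usual mirror map, a multiple of $\norm x_p^p$, would lose a constant factor. We use instead a mirror map that is quadratic on a box and steep outside it.

Call the weights $\alpha_1,\dots,\alpha_N\ge0$ \emph{feasible} if $b_k\ge0$ for all $k$. Define
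\[
W_N=\max_{\alpha\text{ feasible}}A_N,\qquad\Gamma_N=\max_{\alpha\text{ feasible}}\sum_{k=1}^Nb_k.
\]

\begin{corollary}\label{cor:exact}
In every geometry, each of the guarantees
\[
f(\hat x)-f(x^*)\le\frac{\varphi(x^*)}{W_N},\qquad\min_{k\le N}\norm{\nabla f(y_k)}_*^{p'}\le\frac{\varphi(x^*)}{\Gamma_N}
\]
is achieved by \eqref{eq:amd} with suitable weights. If $W_N$ or $\Gamma_N$ is replaced by a larger number, there is a geometry in which no descent method achieves that guarantee. For $W_N$, this remains true with the answers \eqref{eq:prox}.
\end{corollary}
\begin{proof}
The guarantees follow from Theorem~\ref{thm:lyap}. For the converse, let
\[
\mathcal K=\{(u_0,\dots,u_N):\ u_0\le A_N\text{ and }u_k\le b_k\ (1\le k\le N)\text{ for some }\alpha\ge0\}.
\]
This set is convex because each $b_k$ is concave in $\alpha$. It is closed because lower bounds on $b_1,b_2,\dots$ successively bound $\alpha_1,\alpha_2,\dots$.

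If $W>W_N$, the point $(W,0,\dots,0)$ is not in $\mathcal K$. If $\Gamma>\Gamma_N$, the simplex $\{u\ge0:u_0=0,\ \sum_ku_k=\Gamma\}$ does not meet $\mathcal K$. In either case a linear functional strictly separates this compact set from $\mathcal K$. Its coefficients are nonnegative, since $\mathcal K$ is closed under decreasing coordinates. The support function of $\mathcal K$ is subadditive, and it is finite at $(1,\dots,1)$ by \eqref{eq:support}. We may therefore add a small multiple of this vector and assume that all coefficients are positive.

Write the coefficients as $(\Delta,\gamma_1^{p'},\dots,\gamma_N^{p'})$. Separation says that $V(\Delta,\gamma)<W\Delta$ in the first case, and $V(\Delta,\gamma)<\Gamma\min_k\gamma_k^{p'}$ in the second. Apply Theorem~\ref{thm:exact} with $D$ strictly between the two sides.
\end{proof}

\begin{corollary}\label{cor:asym}
As $N\to\infty$,
\[
W_N\sim\frac{\mu^{p-1}N^p}{p(p-1)^{p-1}},\qquad\Gamma_N\sim\frac{\mu^pN^{p+1}}{(p+1)p^p}.
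\]
\end{corollary}
\begin{proof}
Scaling $\alpha$ by $\mu^{p-1}$ reduces the proof to $\mu=1$.

By \eqref{eq:bk}, $W_N\ge\kappa_pN^{(p)}$. Conversely, take $\gamma_k=k^{1-p}$ and $\Delta=N^{1-p}/(p-1)$. Comparing the sum in $T_k$ with an integral gives $T_k/\gamma_k\le\frac1k+\frac1{p-1}$. Hence
\[
W_N\le V(\Delta,\gamma)/\Delta\le(1+o(1))\kappa_pN^p.
\]

Next let $m=\lfloor N/p\rfloor$ and $n=N-m\ge(p-1)m$. Use the weights \eqref{eq:weights} with $\kappa=\kappa_p$ for $k\le n$, and set $\alpha_{N+1-j}=j^{p-1}$ for $1\le j\le m$. Since $A_n\ge\kappa_pn^p\ge m^p/p'$, these weights are feasible, and
\[
\Gamma_N\ge\sum_{k>n}b_k=mA_n+\frac1p\sum_{j=1}^mj^p\ge\frac p{p+1}m^{p+1}.
\]
Conversely, take $\Delta=0$ and $\gamma_k=\max\{n/k,1\}^{p-1}\ge1$. For $k>n$ we have $T_k/\gamma_k=N+1-k$. For $k\le n$,
\[
T_k\le m+\Big(\frac nk\Big)^p+\frac n{p-1}\Big[\Big(\frac nk\Big)^{p-1}-1\Big],\qquad\text{so}\qquad\frac{T_k}{\gamma_k}\le\frac nk+\frac n{p-1}.
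\]
Therefore
\[
\Gamma_N\le V(0,\gamma)\le\frac{1+o(1)}p\left[\frac{n^{p+1}}{(p-1)^p}+\frac{m^{p+1}}{p+1}\right]=(1+o(1))\frac p{p+1}m^{p+1}.
\]
Since $m\sim N/p$, the proof is complete.
\end{proof}

Thus the condition $C\le\sigma M^{p-1}/(p(p-1)^{p-1})$ of \cite[Theorem 6]{yz23} is sharp. For any larger $C$ and every sufficiently large $N$, the function value bound in \eqref{eq:higher} fails at $k=N$ on a finite-dimensional instance. No other descent method achieves that bound in all geometries, even with exact proximal points.

For the gradient, \eqref{eq:bk} shows that the weights \eqref{eq:weights} give at best $\sum_kb_k\sim\Gamma_N/p$. The missing factor $p$ is recovered by decreasing the weights during the last $N/p$ steps. For $p=2$, weights that rise and then fall in this way were introduced by Kim and Fessler \cite{kf18}.

\section{Discussion}
We have shown that the Lyapunov inequality behind accelerated mirror descent is sharp in the generality in which it is proved. For smooth functions and local oracles it is sharp up to a factor depending only on $p$. Under the descent inequality alone it is exact for deterministic methods. A faster gradient rate must therefore use more than the strong convexity of the mirror map, as the quartic rate in Euclidean space does.

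Several questions remain. We have not determined the exact constant in Corollary~\ref{cor:minimax}, since the functions of Theorem~\ref{thm:exact} obey no uniform smoothness bound. Theorem~\ref{thm:random} uses a mixed norm, and our proof does not cover randomized methods with unrestricted queries in the plain maximum norm. Finally, Corollary~\ref{cor:iff} is an infinite-dimensional statement, and it leaves open the asymptotic behavior of \eqref{eq:amd} in a fixed finite dimension.

\appendix
\section{The Proof in Section \ref{sec:2}}
\subsection{The Proof of Lemma \ref{lem:taylor}}\label{app:taylor}
Write $x=x_k$. If $\nabla f(x)=0$, take $y_k=x$. Otherwise, let $P(u)$ be the Taylor polynomial of $f(x+u)$ of degree $p-1$, so that $\norm{\nabla f(x+u)-\nabla P(u)}_*\le L\norm u^{p-1}$.

The function $P+\frac{3L}p\norm\cdot^p$ is continuous and bounded below. By Ekeland's principle \cite{ekeland74}, for each $\epsilon>0$ there is a point $u$ that minimizes $P+\frac{3L}p\norm\cdot^p+\epsilon\norm{\cdot-u}$. Let $r=\norm u$. Taking directional derivatives, first in an arbitrary direction and then in the direction $-u$, gives
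\[
\norm{\nabla P(u)}_*\le3Lr^{p-1}+\epsilon,\qquad\inner{\nabla P(u),-u}\ge3Lr^p-\epsilon r.
\]
Since $\nabla P(0)\ne0$, the first inequality keeps $r$ away from zero as $\epsilon\to0$. So we can choose $\epsilon$ and $u$ with $\epsilon\le Lr^{p-1}$. Then $y_k=x+u$ satisfies $\inner{\nabla f(y_k),x-y_k}\ge Lr^p$ and $\norm{\nabla f(y_k)}_*\le5Lr^{p-1}$, which implies \eqref{eq:key}.\qed

\section{The Proof in Section \ref{sec:3}}
\subsection{The Nested Soft Maximum}\label{app:chain}
Fix an even $C^\infty$ probability density $\rho$ supported in $[-1,1]$. Let $\chi$ be the convolution of $\rho$ with $u\mapsto u_+$. Let $\psi$ be the convolution of $\rho$ with
\[
u\mapsto e^{-(u-2)_+}+(u-2)_+-1.
\]
Both functions are smooth and convex. We have $0\le\chi'\le1$ and $\chi(u)=u_+$ for $|u|\ge1$. Moreover,
\begin{equation}\label{eq:psi}
\psi(u)=0\ \text{ for }u\le1,\qquad(u-3)_+\le\psi(u)\le u_+,\qquad0<1-\psi'(u)\le\min\{1,e^{3-u}\}.
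\end{equation}
For $u\ge3$ we have $\psi(u)=u-3+ce^{-u}$ with a constant $c>0$. By this formula and the compactness of $[1,3]$, there is a constant $H$, depending only on $p$, with
\begin{equation}\label{eq:tail}
|\psi^{(j)}(u)|\le H(1-\psi'(u))\qquad\text{for }u\in\R,\ 2\le j\le p.
\end{equation}

Let $1\le J\le\infty$, and let $(\delta_k)_{k=1}^J$ be positive, nonincreasing and summable. Given convex functions $l_k$ on $E$, define
\[
\tau_k=\delta_k^p,\qquad\xi_k=(k+5)\delta_k+3\sum_{j>k}\delta_j,\qquad
a_k=\tau_k\left[\chi\Big(\frac{l_k+\xi_k}{\delta_k}\Big)-\frac{\xi_k}{\delta_k}\right].
\]
Call $k$ \emph{active} at $x$ if $l_k(x)\ge\delta_k-\xi_k$. The properties of $\chi$ give
\begin{equation}\label{eq:a}
|a_k|\le\delta_k^{p-1}|l_k|,\qquad
\begin{cases}
a_k=\delta_k^{p-1}l_k&\text{if $k$ is active},\\
a_k\le\tau_k-\delta_k^{p-1}\xi_k&\text{otherwise}.
\end{cases}
\end{equation}
We assume that $l_k$ is smooth where $l_k>-\xi_k-\delta_k$, and that $a_k$ is smooth with
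\begin{equation}\label{eq:B}
\norm{\nabla^ra_k}\le B\delta_k^{p-r}\qquad(1\le r\le p),
\end{equation}
where $B\ge1$ depends only on $p$. This holds when $l_k$ is a linear functional of norm one. If $J=\infty$, we assume that all $l_k$ are of that form.

For finite $t\le J$, define $F_t=m_1$ by the backward recursion
\begin{equation}\label{eq:chain}
m_t=a_t,\qquad m_k=a_k+\tau_k\psi(\omega_k),\quad\omega_k=\frac{m_{k+1}-a_k}{\tau_k}\qquad(k<t).
\end{equation}
Note that $F_t$ does not involve $l_j$ for $j>t$. Put $F=F_J$ if $J$ is finite, and $F=\lim_tF_t$ otherwise.

\begin{lemma}\label{lem:chain}
There is a constant $K\ge1$, depending only on $p$, such that the following hold.
\begin{enumerate}
\item $F\in\F_K^{p-1}$. Any point at which $l_k\le-\xi_k-\delta_k$ for all $k$ minimizes $F$.
\item Let $\bar a=\max_{i\le t}a_i(x)$, and suppose that
\begin{equation}\label{eq:hide}
\bar a\ge-\tau_t,\qquad\sup_{j>t}a_j(x)<\bar a+\tau_t.
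\end{equation}
Then $F=F_t$ near $x$, and
\[
\nabla F(x)=\sum_{i\le t}w_i\nabla l_i(x),\qquad w_i\ge0,\qquad\tfrac12\delta_t^{p-1}\le\sum_iw_i\le\delta_1^{p-1}.
\]
Only indices with $l_i(x)>-\xi_i-\delta_i$ occur in this sum.
\end{enumerate}
\end{lemma}
\begin{proof}
Step 1: Elementary properties. By \eqref{eq:psi}, the map $(a,b)\mapsto a+\tau\psi((b-a)/\tau)$ is convex, and it is nondecreasing and $1$-Lipschitz in each argument. Hence $F_t$ is convex, and it is minimized at any point that minimizes every $a_k$. Also,
\begin{equation}\label{eq:sandwich}
\max\{a_k,m_{k+1}-3\tau_k\}\le m_k\le\max\{a_k,m_{k+1}\}.
\end{equation}

Step 2: Bound the derivatives. Let $\Pi_r$ be the set of partitions of $\{1,\dots,r\}$ into at least two blocks. Define recursively
\[
K_r=B+H\sum_{\pi\in\Pi_r}\prod_{I\in\pi}2K_{|I|},
\]
so that $K_1=B$. We claim that $\norm{\nabla^rm_k}\le K_r\delta_k^{p-r}$ for $1\le r\le p$. For $k=t$ this follows from \eqref{eq:B}. Suppose it holds for $k+1$. Since $\delta_{k+1}\le\delta_k$, we have $\norm{\nabla^j\omega_k}\le2K_j\delta_k^{-j}$ for $1\le j\le p$. Fa\`a di Bruno's formula reads
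\[
\nabla^rm_k=(1-\psi')\nabla^ra_k+\psi'\nabla^rm_{k+1}+\tau_k\sum_{\pi\in\Pi_r}\psi^{(|\pi|)}\bigotimes_{I\in\pi}\nabla^{|I|}\omega_k,
\]
where the derivatives of $\psi$ are evaluated at $\omega_k$. By \eqref{eq:tail},
\[
\norm{\nabla^rm_k}\le\delta_k^{p-r}\Big[\psi'K_r+(1-\psi')\Big(B+H\sum_{\pi\in\Pi_r}\prod_{I\in\pi}2K_{|I|}\Big)\Big]=K_r\delta_k^{p-r}.
\]
This proves the claim. In particular $F_t\in\F_K^{p-1}$ with $K=K_p$, for every $t$.

Step 3: Pass to the limit when $J=\infty$. For $t'>t$, Step 1 and \eqref{eq:a} give
\[
0\le F_{t'}(x)-F_t(x)\le2\sup_{j\ge t}|a_j(x)|\le2\delta_t^{p-1}\norm x.
\]
Thus $F_t$ converges uniformly on bounded sets. A map $\Phi$ with a $\Lambda$-Lipschitz derivative satisfies
\[
\norm{\nabla\Phi(x)}\le\frac2\epsilon\sup_{\norm{y-x}\le\epsilon}\norm{\Phi(y)}+\frac{\Lambda\epsilon}2\qquad\text{for all }\epsilon>0.
\]
Apply this successively to $\Phi=\nabla^r(F_{t'}-F_t)$ for $r=0,\dots,p-2$, using the bounds of Step 2. It follows that the derivatives up to order $p-1$ converge uniformly on bounded sets. So $F\in\F_K^{p-1}$. A common minimizer of all $F_t$ minimizes $F$, and the first statement is proved.

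Step 4: The later terms are invisible. Assume the second inequality in \eqref{eq:hide}, and choose $h\le t$ with $a_h(x)=\bar a$. Consider the recursion for any $F_{t'}$ with $t'\ge t$. If $t'>h$, then \eqref{eq:sandwich} gives
\[
m_{h+1}(x)\le\max_{h<j\le t'}a_j(x)<a_h(x)+\tau_h,
\]
so $\omega_h(x)<1$. Thus $m_h=a_h$ near $x$, which is also true if $t'=h$. Hence $F_{t'}(x)=F_h(x)$ for all $t'\ge t$, and $F(x)=F_t(x)$. The functions $a_j$ have a common Lipschitz constant, so the inequality we assumed persists on a neighborhood of $x$. Therefore $F=F_t$ on that neighborhood.

Step 5: Most of the weight is on active indices. Differentiating \eqref{eq:chain} down to level $h$ gives $\nabla F(x)=\sum_{i\le h}\lambda_i\nabla a_i(x)$. Here $\lambda_i\ge0$, $\sum_i\lambda_i=1$, and $\lambda_i\le1-\psi'(\omega_i)$ for $i<h$.

The index $h$ is active, since otherwise \eqref{eq:a} would give $\bar a\le-5\tau_h<-\tau_t$. For $i<h$, \eqref{eq:sandwich} and $m_h=\bar a\ge-\tau_h$ give
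\[
m_{i+1}\ge-3\sum_{i<j\le h}\tau_j\ge-3\delta_i^{p-1}\sum_{j>i}\delta_j.
\]
If $i$ is inactive, then \eqref{eq:a} and the definition of $\xi_i$ yield $\omega_i\ge i+4$. By \eqref{eq:psi}, $\lambda_i\le e^{-i-1}$. The inactive indices thus carry total weight less than $1/2$. The second statement follows with
\[
w_i=\lambda_i\delta_i^{p-1}\chi'\Big(\frac{l_i(x)+\xi_i}{\delta_i}\Big)\quad(i\le h),\qquad w_i=0\quad(i>h),
\]
because the factor $\chi'$ equals $1$ at active indices.
\end{proof}

\subsection{The Proof of Theorem \ref{thm:main}}\label{app:main}
Take $J=N$ and $\delta_k=(2K\gamma_k/L)^{1/(p-1)}$. Then $\sum_k(k\delta_k)^p<\infty$, so $(\delta_k)$ is summable by H\"older's inequality. The instance will be $f=(L/K)F$.

Step 1: Choose the coordinates. When the method produces $x_t$, choose an index $v_t\notin\{v_1,\dots,v_{t-1}\}$ that maximizes $|x_t(v)|$ among such indices. The maximum exists in $c_0$ as well as in $\R^N$. Choose a sign $\varepsilon_t$ with $\varepsilon_tx_t(v_t)\ge0$, and let $l_t(x)=\varepsilon_tx(v_t)$. Answer with the germ of $(L/K)F_t$ at $x_t$. This process defines all the $l_k$, and hence $f$.

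Step 2: Check the answers and the gradients. For $j>t$, the choice of $v_t$ and \eqref{eq:a} give
\[
a_j(x_t)\le\delta_j^{p-1}|l_j(x_t)|\le\delta_t^{p-1}l_t(x_t)=a_t(x_t).
\]
Also $a_t(x_t)\ge0$. So \eqref{eq:hide} holds at $x_t$, and every answer was the germ of $f$. The points $x_t$ are therefore the queries of the method on $f$. The $\nabla l_i$ are signed coordinate vectors with distinct indices, so Lemma~\ref{lem:chain} gives
\[
\norm{\nabla f(x_t)}_1=\frac LK\sum_iw_i\ge\frac L{2K}\delta_t^{p-1}=\gamma_t.
\]

Step 3: Bound the divergence. Let $x^*(v_k)=-\varepsilon_k(\xi_k+\delta_k)$, and let all other coordinates be zero. We have $\xi_k+\delta_k\le7k\delta_k+3\sum_{j\ge k}\delta_j$. The Hardy--Copson inequality \cite[Theorem 331]{hlp52} states that
\[
\sum_k\Big(\sum_{j\ge k}\delta_j\Big)^p\le p^p\sum_k(k\delta_k)^p.
\]
Together with Minkowski's inequality, it gives
\[
\norm{x^*}_p^p\le(7+3p)^p\sum_k(k\delta_k)^p=(7+3p)^p\Big(\frac{2K}L\Big)^{p'}\sum_kk^p\gamma_k^{p'}.
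\]
Hence $x^*\in E_N$, and $\varphi(x^*)\le D$ if $c_p$ is small enough. By Lemma~\ref{lem:chain}, $x^*$ minimizes $f$ and $f\in\F_L^{p-1}$.\qed

\subsection{The Proof of Theorem \ref{thm:box}}\label{app:box}
Repeat Steps 1 and 2 above with $p=2$ and $\delta_k=\delta=R/(3N+5)$. Then $\xi_k+\delta\le R-\delta$. For $g=\nabla f(x_t)$, Lemma~\ref{lem:chain} gives
\[
\frac{L\delta}{2K}\le\norm g_1\le\frac{L\delta}K,
\]
so $s\norm g_1\le\delta$. It also gives $l_i(x_t)>-R+\delta$ whenever $g(v_i)\ne0$. Hence the point $x_t-s\norm g_1\operatorname{sign}(g)$, with $\operatorname{sign}(0)=0$, belongs to $Q$.

This point minimizes the objective of \eqref{eq:step} over all of $\R^N$. So every minimizer over $Q$ is an unconstrained minimizer, and
\[
\norm{x_t^+-x_t}=s\norm g_1\ge\frac{sLR}{16KN}.
\]
The claim follows from $R^2=2D/N$.\qed

\subsection{The Proof of Theorem \ref{thm:random}}\label{app:random}
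Step 1: Define a random instance. Let $u_1,\dots,u_N$ be independent uniform unit vectors in $\R^n$. Take $J=2N$, $\delta_k=1$, and
\[
l_j(x)=|x^{(j)}|-30N,\qquad l_{N+j}(x)=\langle u_j,x^{(j)}\rangle\qquad(1\le j\le N).
\]
Here $\xi_k+1\le6N+4\le10N$. For $j\le N$, the function $a_j$ is therefore constant on $|x^{(j)}|\le20N$. Outside the unit ball, the derivatives of the Euclidean norm of orders $1,\dots,p$ are bounded in terms of $p$ alone. So \eqref{eq:B} holds.

By Lemma~\ref{lem:chain}, the point $x^*$ with blocks $-10Nu_j$ minimizes $F$, and $\varphi(x^*)=\frac{2^{p-2}}p10^pN^{p+1}$. We first show that any method applied to $F$ has $G_N\ge1/4$ with probability at least $1-\eta$.

Step 2: The hidden directions are nearly orthogonal to the queries. Run the method, answering its query $x_t$ with the germ of $F_{N+t}$. Then $x_t$ depends only on the seed and on $u_1,\dots,u_{t-1}$. For a fixed vector $v$ and a uniform unit vector $u$, we have $\mathbb P(|\inner{u,v}|>\epsilon|v|)\le2e^{-n\epsilon^2/2}$ \cite[Lemma 2.2]{ball97}. By a union bound, with probability at least $1-\eta$,
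\begin{equation}\label{eq:good}
|l_{N+j}(x_t)|\le\frac{\norm{x_t}}{180N}\qquad\text{for all }1\le t\le j\le N.
\end{equation}

Step 3: Check the answers. Assume \eqref{eq:good}. If $\norm{x_t}\le60N$, then $|a_{N+j}(x_t)|\le1/3$ for all $j\ge t$. If $\norm{x_t}>60N$, then the index $i\le N$ of a longest block satisfies
\[
a_i(x_t)=\norm{x_t}-30N>\norm{x_t}/2\ge|a_{N+j}(x_t)|\qquad(j\ge t).
\]
In both cases \eqref{eq:hide} holds at $x_t$, with $N+t$ in place of $t$. Hence the run coincides with the run on $F$.

Step 4: Bound the gradients. Block $j$ of $\nabla F(x_t)$ equals
\[
w_j\frac{x_t^{(j)}}{|x_t^{(j)}|}+w_{N+j}u_j,
\]
where terms of weight zero are omitted. If both weights are positive, then $|x_t^{(j)}|>20N$ and $\langle u_j,x_t^{(j)}\rangle>-10N$. The two unit vectors then have inner product at least $-1/2$. In all cases, the squared length of the block is at least
\[
w_j^2-w_jw_{N+j}+w_{N+j}^2\ge\tfrac14(w_j+w_{N+j})^2.
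\]
The dual norm is the sum of the lengths of the blocks. So $\norm{\nabla F(x_t)}_*\ge\frac12\sum_iw_i\ge\frac14$.

Step 5: Rescale. Let $f(x)=(L/K)\theta^pF(x/\theta)$, where $\theta^p\varphi(x^*)=D$. Then $f\in\F_L^{p-1}(D)$. Since $\theta$ is not random, a method for $f$ is a method for $F$ after a change of variables. With probability at least $1-\eta$, it satisfies
\[
G_N^{p'}\ge\Big(\frac L{4K}\Big)^{p'}\theta^p=c_p\frac{L^{p'}D}{N^{p+1}}.
\]
By Fubini's theorem, for some fixed $u_1,\dots,u_N$ this holds with probability at least $1-\eta$ over the seed.\qed

\section{The Proof in Section \ref{sec:4}}
\subsection{The Proof of Theorem \ref{thm:exact}}\label{app:exact}
Step 1: A scalar mirror map. Let $\Omega(u)=\max\{|u|,\frac12\}^p$ and
\[
\phi(u)=\frac{u^2}p+2^{p-1}\Omega\Big(u-\frac12\Big)-\frac12.
\]
Then $\phi$ is convex and nonnegative, with $\phi(0)=0$ and $\phi(1)=1/p$. We claim that it satisfies \eqref{eq:uc} on $\R$.

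For two points at distance $r$, the quadratic term contributes $r^2/p$ to the divergence, which suffices if $r\le1$. For $r>1$ we have $(r^p-r^2)/p\le r^{p-1}(r-1)$. It is thus enough to prove
\[
D_\Omega(b,a)\ge(r/2)^{p-1}(r-1)\qquad\text{when }|b-a|=r>1.
\]
The divergence is affine in the chosen subgradient, so there are two cases to check. If $|a|\ge\frac12$ and the subgradient is that of $|\cdot|^p$, then $D_\Omega(b,a)\ge D_{|\cdot|^p}(b,a)\ge2^{2-p}r^p$. If $|a|\le\frac12$ and the subgradient is zero, then $|b|\ge r-\frac12\ge r/2$ and
\[
D_\Omega(b,a)=|b|^p-2^{-p}\ge|b|^{p-1}\big(|b|-\tfrac12\big)\ge(r/2)^{p-1}(r-1).
\]

Step 2: The geometry. Put $T_{N+1}=\Delta$. For $\nu>0$, $\gamma_{N+1}>0$ and $1\le k\le N+1$, define
\[
U_k=T_k+(N+2-k)\nu,\qquad R_k=\frac{U_k+\nu}{\gamma_k}.
\]
Since $D>V(\Delta,\gamma)$, we can take $\nu$ small and $\gamma_{N+1}$ large so that $\frac1p\sum_{k=1}^{N+1}R_k^p\le D$. Note that
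\begin{equation}\label{eq:U}
U_k-\mu\gamma_k^{p'}=U_{k+1}+\nu\quad(k\le N),\qquad U_{N+1}=\Delta+\nu.
\end{equation}
Index the coordinates of $\ell_p$ by $\{1,\dots,N+1\}\times\mathbb N$, and let
\[
\varphi(x)=\sum_{k,i}R_k^p\,\phi\Big(\frac{x(k,i)}{R_k}\Big).
\]
This function is closed and convex. Summing the inequality of Step 1 over the coordinates gives \eqref{eq:uc} for $\norm\cdot_p$. Since $\ell_p$ is reflexive, we have a geometry.

Step 3: The function. Given one coordinate $v_k\in\{k\}\times\mathbb N$ for each $k$, let $h_k(x)=U_k-\gamma_kx(v_k)$. Let $\theta_1,\dots,\theta_{N+1}$ be independent random variables with an even $C^\infty$ density supported in $[-\nu/8,\nu/8]$. Define
\[
f_t(x)=\mathbb E\max\{0,\ h_1(x)+\theta_1,\ \dots,\ h_t(x)+\theta_t\},\qquad f=f_{N+1}.
\]
These functions are convex and $C^\infty$, and the partial derivative of $f_t$ in the coordinate $v_t$ lies in $[-\gamma_t,0]$. At $x^*=\sum_kR_ke_{v_k}$, every $h_k$ equals $-\nu$. So $f(x^*)=0=\min f$, and $\varphi(x^*)=\frac1p\sum_kR_k^p\le D$.

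Step 4: The answers. Write $x_{N+1}=\hat x$. When $x_t$ is produced, choose $v_t$ so that
\begin{equation}\label{eq:small}
\gamma_t|w(v_t)|\le\nu/8\qquad\text{for all }w\in\{x_1,y_1,\dots,x_{t-1},y_{t-1},x_t\}.
\end{equation}
This is possible because the coordinates of these finitely many points tend to zero. For $t\le N$, let $d_t=\mu\gamma_t^{1/(p-1)}$ and use one of the following rules throughout the run.
\begin{itemize}
\item[(a)] Set $y_t(v_k)=R_k$ for $k<t$ and $y_t(v_t)=x_t(v_t)+d_t$. Let $y_t$ agree with $x_t$ in all other coordinates.
\item[(b)] Let $y_t$ be the proximal point \eqref{eq:prox} of $f_t$ at $x_t$. Its optimality condition gives $y_t(v_t)\le x_t(v_t)+d_t$.
\end{itemize}
Return $y_t$ together with the germs of $f_t$ at $x_t$ and $y_t$.

Step 5: Check the answers. Let $w\in\{x_t,y_t\}$ with $t\le N$. By \eqref{eq:U} and \eqref{eq:small},
\[
h_t(w)\ge U_{t+1}+\frac{7\nu}8,\qquad h_j(w)\le U_{t+1}+\frac\nu8\quad(j>t).
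\]
The difference exceeds $\nu/4$, so $f=f_t$ near $w$, and the returned germs are those of $f$.

Under rule (b), $y_t$ is then a local minimizer of the convex proximal problem for $f$, and hence its solution. Under rule (a), we also have $h_k(y_t)=-\nu$ for $k<t$ and $h_t(y_t)>\nu$. Thus $f=h_t$ near $y_t$, which gives
\[
\norm{\nabla f(y_t)}_*=\gamma_t,\qquad\inner{\nabla f(y_t),x_t-y_t}=\gamma_td_t=\mu\gamma_t^{p'}.
\]
So the answers are admissible. Under either rule,
\[
f(\hat x)\ge h_{N+1}(\hat x)\ge U_{N+1}-\nu/8>\Delta.
\]

Finally, $\varphi$ is separable and $\phi$ is minimized only at $0$. All iterates of \eqref{eq:amd} are therefore supported on $v_1,\dots,v_N$. Restricting $f$ and $\varphi$ to the coordinates $v_1,\dots,v_{N+1}$ gives an instance in $\R^{N+1}$ with the same run.\qed

\end{document}
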